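# Dissimilar vicious walkers on a ring and Coulomb-gas fluctuations at all large scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ Brownian particles, started at unit distances on a circle and conditioned not to collide up to an integer time $T$. Their diffusion constants form an arbitrary positive periodic sequence, so that no determinantal formula is available. We couple the displacements at integer times with a Gaussian free field that has a free boundary at time $T$. The error is negligible once the wavelength and the time are large, however slowly they grow with $N$. For $1\ll n\le\min(t,N/2)$, the distance between $n$th neighbours at time $t$ is asymptotically Gaussian. Its variance is asymptotic to $(2/\pi^2\beta)\log n$ when $T-t\ge n$, and to twice that at $t=T$. These are the laws of logarithmic Coulomb gases at inverse temperatures $\beta$ and $\beta/2$. The random-matrix value $\beta=2$ occurs only for identical walkers, and every $\beta>2$ occurs for two alternating diffusion constants.

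## I. INTRODUCTION

Fisher's vicious walkers [1] diffuse independently in one dimension and are conditioned not to meet. Katori and Tanemura [2] showed that, in the diffusion limit, walkers started from one point and conditioned up to time $T$ are distributed as the eigenvalues in the two-matrix model of Pandey and Mehta [3]. Their positions form a logarithmic Coulomb gas with inverse temperature $2$ (GUE) for $t\ll T$ and $1$ (GOE) at $t=T$. In [2] this is read as a long-range force created by contact repulsion, together with an effect of the end of the time axis. The limit of infinitely many walkers was computed in [4].

These results rest on a determinant which exists only for identical walkers. One would like to know which parts of the picture are due to contact repulsion and which to the determinant. The dissimilar walkers of Fisher and Gelfand [5], whose diffusion constants differ, separate the two. Earlier work on them concerns three walkers [5], expansions of the survival exponent [6], and the equivalent quantum few-body problem [7].

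For many walkers, Haldane's theory of harmonic fluids [8] suggests logarithmic fluctuations with a nonuniversal coefficient. The standard ways of proving such laws use exact formulas [9,10], smooth uniformly convex interactions [11], or small perturbations of a solvable model [12]. None of them applies to a hard constraint between walkers with arbitrary diffusion constants.

We treat walkers which start equally spaced on a ring and whose diffusion constants repeat periodically. We find a number $\beta$ such that, for integers $t\le T$ and $1\ll n\le\min(t,N/2)$, the distance between $n$th neighbours has the following behaviour.

(i) For $T-t\ge n$ it has the Gaussian fluctuations of a Coulomb gas at inverse temperature $\beta$.

(ii) As $T-t$ decreases from $n$ to $0$, an image term is added to its variance.

(iii) At $t=T$ its fluctuations are those of inverse temperature $\beta/2$.

The estimates are uniform in $N$ and $T$, so they also hold for the local limits of infinitely many walkers. Moreover $\beta>2$ unless the walkers are identical. In this model, therefore, contact repulsion produces the logarithm and the factor two at the free end, while the values $2$ and $1$ require identical walkers.

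The proof has two main ingredients. The first is a convexity property of the contact forces. It plays the role of the GHS inequality [13] and lets us read off variances from the leading order of a free energy. The use of a convex derivative for this purpose appears in [14], and related monotone couplings for identical walkers are in [15].

The second ingredient separates the scales. We reveal the walkers through noisy observations, which is Eldan's stochastic localization [16]. Coupling a field with a free field scale by scale is also the method of [17].

## II. MODEL AND GAUSSIAN FREE FIELD

### A. Dissimilar walkers

Let $D_j>0$, $j\in\mathbb Z$, have period $p$. Put $m_j=1/D_j$, and let $\bar m$ and $\bar D$ denote averages over a period. Let $N\ge3$ be a multiple of $p$, and let $T$ be a positive integer.

Take independent Brownian motions $X_1,\dots,X_N$ with $X_j(0)=j$ and variance $D_jt$, and set $X_{j+N}=X_j+N$. With $\nabla x_j=x_{j+1}-x_j$, the gaps are $g_j=\nabla X_j$. The symbols $\mathbb P$ and $\mathbb E$ refer to the law conditioned on
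$$g_j(t)>0\quad\text{for all }j\text{ and all }t\in[0,T].$$
Sums over $j$ run over one turn of the ring. Constants $c,C$ depend only on $(D_j)$ unless stated otherwise.

The law is invariant under $X_j\mapsto X_{j+p}-p$. The sum $\sum_jm_jX_j$ is a Brownian motion independent of the gaps. Hence $\bar X_j(t)=\mathbb EX_j(t)$ satisfies
$$\bar X_{j+p}=\bar X_j+p,\qquad \mathbb Eg_j\le p,\qquad|\bar X_j-j|\le p. \tag{1}$$

For a segment $S$ of consecutive labels, let $E_S$ be the lowest Dirichlet eigenvalue of $H_S=-\frac12\sum_{j\in S}D_j\partial_j^2$ on the ordered configurations in $(0,1)$. It increases with $S$. Confining two adjacent segments to adjacent intervals and optimizing the lengths gives $E_{S\cup S'}^{1/3}\le E_S^{1/3}+E_{S'}^{1/3}$. By Fekete's lemma,
$$\xi=\lim_{|S|\to\infty}\frac{E_S}{|S|^3}\ \text{ exists},\qquad E_S\ge\xi|S|^3\ \text{ if $p$ divides }|S|. \tag{2}$$
For identical walkers $\xi=\pi^2D/6$, and by comparison $\xi>0$ in general. We define
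$$v=\sqrt{6\xi/\bar m},\qquad \beta=\frac{2\bar mv}{\pi}. \tag{3}$$

### B. Results

Put $U=X-\bar X$ and $\hat U(k,t)=\sum_je^{-ikj}U_j(t)$, where $k\in\frac{2\pi}N\mathbb Z\cap(-\pi,\pi]$. Let $\phi_j(t)$ be the real centered Gaussian field on the ring with
$$\mathbb E\,\hat\phi(k,t)\overline{\hat\phi(k',t')}=\delta_{kk'}\frac N{\bar m}\,\mathcal C_k(t,t'),\qquad \mathcal C_k(t,t')=\frac{\sinh(\omega t)\cosh(\omega(T-t'))}{\omega\cosh(\omega T)} \tag{4}$$
for $t\le t'$. Here $\omega=v|k|$ and $\mathcal C_0(t,t')=\min(t,t')$. This is a free field, pinned at time $0$ and free at time $T$. For $|k|t\gg1$,
$$\frac1N\mathbb E|\hat\phi(k,t)|^2\simeq\frac{1+e^{-2v|k|(T-t)}}{\pi\beta|k|}.$$

**Theorem 1.** *There is a bounded function $\varepsilon$, depending only on $(D_j)$, with $\varepsilon(\kappa)\to0$ as $\kappa\to0$, such that the following holds. For all $N$ and $T$ there is a coupling of $U$ and $\phi$, invariant under the shift by $p$, with*
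$$\frac1N\mathbb E\big|\hat U(k,t)-\hat\phi(k,t)\big|^2\le\frac{\varepsilon(\kappa)}{\kappa},\qquad\kappa=|k|+\frac1T, \tag{5}$$
*for every $k$ and every $t\in\{1,\dots,T\}$.*

**Corollary 2.** *Let $t\le T$ be an integer.*

*(a) As $n\to\infty$, uniformly in $j,N,T,t$ subject to $n\le\min(t,N/2)$,*
$$\operatorname{Var}\big(X_{j+n}(t)-X_j(t)\big)\sim\frac2{\pi^2\beta}\Big(\log n+\log^+\frac n{1+T-t}\Big). \tag{6}$$

*(b) As $T\to\infty$, uniformly in $j$, $N\ge T$ and $t\ge T/2$,*
$$\operatorname{Var}X_j(t)\sim\frac1{\pi^2\beta}\Big(\log T+\log\frac T{1+T-t}\Big). \tag{7}$$

*In (a) and (b) the standardized variable converges to the standard normal law.*

*(c) Let $n\to\infty$ with $n/\min(N,T)\to0$. Fix finitely many real $f_a\in C_c^\infty(\mathbb R)$ and $\sigma_a\ge0$, and put $t_a=T-\lfloor\sigma_an\rfloor$. The variables*
$$\sum_{j\in\mathbb Z}f_a\Big(\frac{X_j(t_a)-X_0(t_a)}n\Big)-n\int f_a$$
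*converge jointly to centered Gaussian variables with covariance*
$$\frac1{2\pi^2\beta}\int|q|\,\hat f_a(q)\overline{\hat f_b(q)}\Big(e^{-v|q||\sigma_a-\sigma_b|}+e^{-v|q|(\sigma_a+\sigma_b)}\Big)dq,$$
*where $\hat f(q)=\int e^{-iqx}f(x)\,dx$.*

**Theorem 3.** *We have*
$$\frac{\bar m}{(m_1\cdots m_p)^{1/p}}\le\Big(\frac\beta2\Big)^2\le\bar m\bar D. \tag{8}$$
*In particular $\beta\ge2$, with equality only for identical walkers. Every $\beta\ge2$ occurs with $p=2$.*

Theorem 1 and Corollary 2 are proved in Secs. III–VI. Theorem 3 is proved in the Appendix.

## III. CONVEXITY OF CONTACT FORCES

We use three standard facts.

* Marginals of log-concave functions are log-concave (Prékopa; see [18]).
* Suppose a density on a convex set is $e^{-V}$ times a log-concave function, with $V$ smooth and $\operatorname{Hess}V>0$. Then $\operatorname{Var}(a\cdot x)\le\mathbb E[a\cdot(\operatorname{Hess}V)^{-1}a]$ (Brascamp–Lieb [18]). In particular, conditioning a Gaussian measure on a convex set reduces its covariance.
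* Marginals of log-supermodular densities are log-supermodular. Under such a density, increasing functions are nonnegatively correlated, and their conditional expectations given some coordinates are increasing [19].

We apply finite-dimensional statements to Brownian paths by imposing the constraint on a time grid and then refining the grid. Normalizations and moments converge by dominated convergence. For example, (1) and the second fact give
$$\mathbb E\big(X_j(l)-X_j(l')\big)^2\le C|l-l'| \tag{9}$$
at integer times.

### A. Comparison lemma

Let $Q$ be a positive definite matrix with nonpositive off-diagonal entries, indexed by a finite set of times $l$. Let $\zeta_j$, $j\in\mathbb Z/N$, be independent centered Gaussian vectors with covariance $D_jQ^{-1}$. For an array $r$ put
$$\Lambda(r)=\log P\big(\nabla\zeta_j(l)>r_j(l)\text{ for all }j,l\big).$$

**Lemma 4.** *(a) If $Qr'_j\ge0$ entrywise for every $j$, then $\Lambda(r+r')-\Lambda(r)$ is concave in $r$ where its first term is finite.*

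*(b) Let $|F_j(l)|\le a_l$. Under the conditioned law put $u_j(l)=\operatorname{Cov}\big(\zeta_j(l),\sum_iF_i\cdot\nabla\zeta_i\big)$. Then $m_ju_j=\Sigma_{j-1}-\Sigma_j$ for some array with $|\Sigma_j|\le Q^{-1}a$ entrywise.*

*Proof.* Replace the constraint by the weight $\exp\{-\frac A2\sum((r-\nabla\zeta)^+)^2\}$, and include the factor $\exp\sum_jF_j\cdot\nabla\zeta_j$. The contact force is $\eta_j=A(r_j-\nabla\zeta_j)^+$. The resulting measure is invariant for the Langevin dynamics
$$m_j\,d\zeta_j=\big[-m_jQ\zeta_j+(F+\eta)_{j-1}-(F+\eta)_j\big]d\tau+\sqrt{2m_j}\,dB_j,$$
which we start at $0$.

The centre of mass decouples. After subtracting it we have $m_j\zeta_j=\Sigma_{j-1}-\Sigma_j$, where
$$d\Sigma_j=(-Q\Sigma_j+F_j+\eta_j)\,d\tau+d\tilde B_j,\qquad\Sigma(0)=0. \tag{10}$$
The noise $\tilde B$ does not depend on $r$ or $F$. Moreover
$$\nabla\zeta_j=(D_j+D_{j+1})\Sigma_j-D_{j+1}\Sigma_{j+1}-D_j\Sigma_{j-1}.$$
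Thus each component of the drift in (10) is Lipschitz, nondecreasing in all other components of $\Sigma$, and jointly convex in $(\Sigma,r)$.

The average of the solutions for two values of $r$ is therefore a supersolution for the average value. By the comparison theorem for cooperative systems, $\Sigma(\tau)$ is convex in $r$. It is also nondecreasing in $F$. Adding one vector $a$ to all the $F_j$ adds $Q^{-1}(1-e^{-\tau Q})a$ to all the $\Sigma_j$.

The potential is uniformly convex, so the law of $\zeta$ converges together with its moments. Hence
$$\mathbb E\Sigma_j(\tau)\to\bar\Sigma_j(r,F):=Q^{-1}(F_j+\mathbb E\eta_j),$$
where the last expectation is taken in equilibrium. This limit is convex in $r$, and $|\bar\Sigma_j(r,\lambda F)-\bar\Sigma_j(r,0)|\le|\lambda|Q^{-1}a$. Differentiating at $\lambda=0$ gives (b).

For $F=0$, the derivative of $\Lambda$ in the direction $r'$ is
$$-\sum_jr'_j\cdot\mathbb E\eta_j=-\sum_j(Qr'_j)\cdot\bar\Sigma_j,$$
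which is concave in $r$. Integration gives (a). Finally let $A\to\infty$. ∎

### B. Two consequences

For arrays indexed by labels and integer times put $\langle f,u\rangle=\sum_{j,l}m_j\overline{f_j(l)}\,u_j(l)$ and $\|u\|^2=\langle u,u\rangle$. We identify $f_j$ with the measure $\sum_lf_j(l)\delta_l$, and use the same bracket for any measure in time.

Consider free walkers on a time interval, pinned at its left end and pinned or free at its right end. Weight them by $\exp\{-\frac\theta2\|X\|^2+\text{a linear term}\}$, where $\theta\ge0$. The matrix $Q$ now discretizes
$$\mathcal L=-\partial_s^2+\theta\sum_{l\in\mathbb Z}\delta_l,$$
with the corresponding boundary conditions.

Let $\operatorname{Var}_{f,\rho}$ be the variance after a further weight $e^{\langle f,X\rangle}$ and conditioning on $g_j(s)>\rho(s)$ for all $j,s$. If $|\nabla f_j(l)|\le a_l$ and $\rho=\mathcal L^{-1}a<1$, then every linear functional satisfies
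$$\operatorname{Var}_{f,\rho}\le\operatorname{Var}_{0,0}\le\operatorname{Var}_{f,-\rho}. \tag{11}$$
Indeed, complete the square. The logarithm of the partition function is then a fixed quadratic polynomial in $f$ plus $\Lambda(r+\rho-\nabla\mathcal L^{-1}f)$, for a fixed $r$. Its Hessian in $f$ is the covariance. Lemma 4(a) with $r'=\rho\mp\nabla\mathcal L^{-1}f$ gives (11).

Next let $q_t(g,g')$ be the probability that free bridges of duration $t$, with initial gaps $g$ and final gaps $g'$, do not collide. Representing each bridge by a Brownian motion $\mathcal B_j$ with variance $D_js$ gives
$$q_t(g,g')=P\big(\nabla\mathcal B_j(s)+g_j+sg'_j/t>0\text{ for all }j\text{ and }s\ge0\big).$$
This makes sense for all positive $g,g'$ and is increasing in both. By time reversal it is symmetric, so
$$q_t(g,g')=q_1(g,g'/t)=q_1(g/t,g'). \tag{12}$$

Let $J$ be a set of pairwise nonadjacent bonds. If only these bonds are constrained, $q_1$ becomes the product over $j\in J$ of
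$$q^{(j)}=1-\exp\{-2g_jg_j'/(D_j+D_{j+1})\}.$$
Apply Lemma 4(a) to $\Lambda(r)-\Lambda(r-r')$, where $r'_j=0$ on $J$ and $r'_j$ is a constant tending to infinity off $J$. It shows that $q_1/\prod_{j\in J}q^{(j)}$ is log-concave. The bonds of the ring split into three such sets. Therefore
$$q_1\Big/\prod_j\big(q^{(j)}\big)^{1/3}\quad\text{is log-concave in }(g,g'). \tag{13}$$

## IV. FLUCTUATIONS OF THE GAPS

### A. Energy estimates

Let $R_S$ be the distance between the extreme walkers of a segment $S$. As quadratic forms on ordered configurations,
$$H_S\ge E_S(R_S+2)^{-2}-C. \tag{14}$$
To see this, localize the two extreme walkers in unit intervals by a smooth quadratic partition of unity. The localization error is at most $C$, and each piece is confined to a fixed interval of length at most $R_S+2$. Inequalities of this kind remain valid after the centre of mass is removed, because its energy has infimum $0$.

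Let $H$ be the Dirichlet Hamiltonian of the ring, acting on functions of the gaps, and let $E_0$ be its lowest eigenvalue. Comparison with identical walkers gives $cN\le E_0\le CN$.

Cut the ring into segments at a nonempty set $J$ of bonds. Confining the segments to consecutive intervals shows that $E_0N^2\le(\sum_SE_S^{1/3})^3$. Summing (14) and using Hölder's inequality,
$$H\ge\frac{E_0N^2}{\big(N-\sum_{j\in J}(g_j-2)\big)^2}-C|J|\ge E_0+\sum_{j\in J}(c_0g_j-C_0). \tag{15}$$

**Lemma 5.** *The probability $Z$ that the free walkers survive up to time $T$ is at least $e^{-E_0T-CN}$. For integers $0\le l<T$,*
$$\mathbb E\big[-\log q_1(g(l),g(l+1))\big]\le CN. \tag{16}$$

*Proof.* The ground state $\Psi$ is log-concave [18] and invariant under the shift by $p$. It therefore has a maximum at a configuration $x^*$ with $p$-periodic gaps $g^*_j\le p$. We may assume $|x_j^*-j|\le p$.

Let $\mathfrak n_t$ be the free Gaussian kernel. The measure
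$$\pi(dy)=e^{E_0}\,\mathfrak n_1(y-x^*)\,q_1(g^*,\nabla y)\,\frac{\Psi(y)}{\Psi(x^*)}\,dy$$
is a probability measure bounded by $e^{E_0}$ times a Gaussian measure. Hence $\int|y-x^*|^2d\pi\le CN$.

Let $x^0$ be the initial configuration. By (12), $q_{1/p}(\nabla x^0,\cdot)\ge q_1(g^*,\cdot)$. Jensen's inequality gives
$$\Psi(x^0)\ge e^{-E_0}\Psi(x^*)\int\frac{\mathfrak n_{1/p}(y-x^0)}{\mathfrak n_1(y-x^*)}\,d\pi\ge e^{-CN}\Psi(x^*).$$
Since $Z\ge e^{-E_0T}\Psi(x^0)/\Psi(x^*)$, the first claim follows.

The simplex of gaps has volume at most $e^N$. For $t\ge1$ the kernel of $e^{-tH}$ is at most $C^Ne^{-E_0t}$. Use this before time $l$ and after time $l+1$, and divide by $Z$. We obtain $\mathbb E[1/q_1(g(l),g(l+1))]\le e^{CN}$, which implies (16). ∎

### B. Variance bound

**Lemma 6.** *There are functions $d_{jl}\ge1$ of the path, with $\mathbb Ed_{jl}^3\le C$, that have the following property. Let $\mathbb P'$ be obtained from $\mathbb P$ by a log-concave weight depending on the positions at integer times. Then for every real array $\sigma$,*
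$$\operatorname{Var}'\Big(\sum_{j,l}\sigma_j(l)g_j(l)\Big)\le C\sum_{j,l}\sigma_j(l)^2\,\mathbb E'd_{jl}^3. \tag{17}$$

*Proof.* We first show that a gap rarely stays large for long. Let $I\subset[1,T]$ have integer endpoints and length $n$. By (15), the Feynman–Kac formula and Lemma 5,
$$\mathbb E\exp\sum_{j\in J}\int_I(c_0g_j-C_0)\,ds\le e^{CN}$$
for every set $J$. Sum over the $2^N$ sets and use Jensen's inequality and shift invariance. This gives $\mathbb E\big(\int_I(c_0g_j-C_0)\,ds\big)^+\le C$ for each $j$.

Let $A$ be the trapezoidal approximation of $n^{-1}\int_Ig_j$ at integer times. The difference between the two has mean at most $p$ and, by the Brascamp–Lieb inequality, variance at most $C/n$. Thus $\mathbb P(A>L_0)\le C/n$ for a constant $L_0$. Since $A$ is positive and log-concave,
$$\mathbb P(A>5L_0)\le\mathbb P(A>L_0)^5\le Cn^{-5}.$$

Call a time $l$ *good* for $j$ if $l=0$ or $g_j(l-1)+g_j(l)\le10L_0$. Let $l^*$ be the last good time not after $l$, and put $d_{jl}=1+l-l^*$. Then $\mathbb P(d_{jl}\ge n+2)\le Cn^{-5}$, so $\mathbb Ed_{jl}^3\le C$.

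By (13), the $\mathbb P'$-density of the positions at integer times is $e^{-V}$ times a log-concave function. Here $V$ is the Gaussian action minus $\frac13\sum\log q^{(j)}$, summed over bonds and unit time intervals.

With $z=axy$, direct differentiation shows that the Hessian of $-\log(1-e^{-axy})$ in the direction $(w,w')$ is at least
$$\frac z{e^z-1}\Big(\frac{w^2}{x^2}+\frac{w'^2}{y^2}\Big).$$
Hence, for an array $u$ with $u(0)=0$ and $w=\nabla u$,
$$\operatorname{Hess}V(u,u)\ge c\sum_j\Big[\sum_l\big(w_j(l)-w_j(l-1)\big)^2+\sum_{l\text{ good}}w_j(l)^2\Big].$$

By the Schwarz inequality, $w_j(l)^2$ is at most $d_{jl}$ times the part of the bracket belonging to $[l^*,l]$. Since $\sum_{d\ge1}d^{-2}<\infty$, the Hessian is at least $c\sum w_j(l)^2/d_{jl}^3$. The Brascamp–Lieb inequality gives (17). ∎

## V. NOISY OBSERVATIONS AND LOCAL DENSITY APPROXIMATION

### A. Decomposition into scales

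Regard $U$ as an array indexed by $j$ and $l\in\{1,\dots,T\}$. Let $W_\theta$, $\theta\ge0$, be an independent standard Brownian motion for the product $\langle\cdot,\cdot\rangle$. We observe $Y_\theta=\theta U+W_\theta$, and denote its filtration by $\mathcal F_\theta$.

Given $\mathcal F_\theta$, the path has the law $\mathbb P$ weighted by $\exp\{\langle Y_\theta,U\rangle-\frac\theta2\|U\|^2\}$. Let $G_\theta$ be the conditional covariance operator of $U$. The innovation process $\tilde W_\theta=Y_\theta-\int_0^\theta\mathbb E[U|\mathcal F_{\theta'}]\,d\theta'$ is a standard Brownian motion, and [16]
$$U=\int_0^\infty G_\theta\,d\tilde W_\theta,\qquad\mathbb E\langle e,G_\theta e\rangle=\int_\theta^\infty\mathbb E\|G_{\theta'}e\|^2d\theta'. \tag{18}$$

The corresponding covariance for the mode $k$ of the free field is the $T\times T$ matrix $\Gamma_{k,\theta}=(\mathcal C_k^{-1}+\theta)^{-1}$. It is the Green function of $\mathcal L+v^2k^2$ at integer times. Write $\theta=\mu^2$. For $\mu\le1$ the maximum principle gives
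$$0\le\Gamma_{k,\theta}(l,l')\le\Gamma_{0,\theta}(l,l')\le C\mu^{-1}e^{-\mu|l-l'|/2}. \tag{19}$$
By the Brascamp–Lieb inequality, $G_\theta\le\Gamma_{0,\theta}$ as forms. Let $e_{k,l}$ be the array equal to $e^{ikj}$ at time $l$ and zero at other times.

**Proposition 7.** *Fix $K\ge1$. As $\mu\to0$,*
$$\frac1{N\bar m}\operatorname{Re}\mathbb E\langle e_{k,l},G_\theta e_{k,l'}\rangle=\Gamma_{k,\theta}(l,l')+o(1/\mu), \tag{20}$$
*uniformly in $N,l,l'$, in $T\ge1/(K\mu)$, and in $0<|k|\le K\mu$.*

The proof occupies the rest of this section. The condition on $k$ forces $N\to\infty$.

### B. Reduction to a free energy

Fix a large $L$. The conditional law is log-supermodular, so all covariances of coordinates are nonnegative. Their mass-weighted sums are covariances of the centre of mass, which is Gaussian. Hence the left side of (20) is at most $\Gamma_{0,\theta}(l,l')$ in modulus. If $|l-l'|\ge L/\mu$, both sides are thus $O(e^{-L/2}/\mu)$.

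Otherwise extend the interval between $l$ and $l'$ by $\lceil L/\mu\rceil$ on each side and intersect it with $[0,T]$. Call the result $I=[t_1,t_2]$. Condition also on the positions at integer times $\le t_1$ and, if $t_2<T$, at integer times $\ge t_2$. A superscript $I$ refers to these pinned ends.

The covariance removed by this conditioning is a covariance of increasing functions, so it too has nonnegative entries. As before, its contribution to (20) is at most $(\Gamma_{0,\theta}-\Gamma^I_{0,\theta})(l,l')$. This quantity and $(\Gamma_{k,\theta}-\Gamma^I_{k,\theta})(l,l')$ are $O(e^{-L/2}/\mu)$, by (19) and the maximum principle.

It therefore suffices to prove (20) for the pinned system with $L$ fixed. From here to the end of the section, constants may depend on $K$ and $L$, and $|I|\asymp1/\mu$.

Let $a$ be $\delta_l$, $\delta_{l'}$ or their sum. Let $f_j=\cos(kj+\alpha)\,a$, with $\alpha\in\{0,\pi/2\}$. By polarization we must show
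$$\mathbb E\operatorname{Var}^I\langle f,X\rangle=\tfrac12N\bar m\;a\cdot\Gamma^I_{k,\theta}a+o(N/\mu). \tag{21}$$

On $I$ put $w=(\mathcal L+v^2k^2)^{-1}a$ and $w^0=\mathcal L^{-1}a$. Both are $O(1/\mu)$, and their time derivatives are bounded and of bounded total variation. For a small $\lambda_0>0$ and $|\lambda|\le\lambda_0$ define
$$u_j=\lambda\cos(kj+\alpha)\,w,\qquad\rho=\pm\lambda_0K\mu\,w^0,\qquad\gamma_j=\nabla u_j-\rho.$$
We take $\lambda_0$ so small that $|\gamma_j|\le C\lambda_0\le1/8$.

Let $X^0$ be the observed path. Let $P^I$ be the law of free walkers on $I$ started at $X^0(t_1)$. If the right end is pinned, let it be the bridge law to $X^0(t_2)$ times the Gaussian transition density. Set
$$\Phi(\lambda,\rho)=\mathbb E\log\int\mathbf 1\{g>\rho\}\exp\Big\{\langle\lambda f+W_\theta,X-X^0\rangle-\frac\theta2\|X-X^0\|^2\Big\}P^I(dX).$$
Then $\partial_\lambda^2\Phi=\mathbb E\operatorname{Var}_{\lambda f,\rho}\langle f,X\rangle$. By (11), $\lambda_0^2$ times the left side of (21) lies between the two values of
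$$\Phi(\lambda_0,\rho)+\Phi(-\lambda_0,\rho)-2\Phi(0,\rho) \tag{22}$$
given by the two signs of $\rho$.

**Lemma 8.** *We have $|\Phi-\mathcal J|\le(C\lambda_0^3+o(1))N/\mu$, where*
$$\mathcal J=\lambda\langle f,u\rangle-\frac12\langle u,\mathcal Lu\rangle-\sum_j\int_I\frac{\xi\,ds}{(1+\gamma_j)^2}.$$

Assume the lemma. Expand the last term to second order, and use $\sum_j\nabla u_j=0$ and $6\xi=\bar mv^2$. This gives
$$\Phi=\frac{\lambda^2}4N\bar m\;a\cdot\Gamma^I_{k,\theta}a-\xi N\int_I(1+2\rho+3\rho^2)\,ds+\big(O(\lambda_0^3)+o(1)\big)\frac N\mu.$$
The integral cancels in (22). Letting $\mu\to0$ and then $\lambda_0\to0$ proves (21), and hence Proposition 7.

In proving Lemma 8 we may set $W_\theta=0$. Indeed, the logarithm is convex in $W_\theta$ with Hessian at most $\Gamma^I_{0,\theta}$. Averaging over $W_\theta$ therefore changes it by at most $C\theta N|I|/\mu=O(N)$.

For both bounds we fix a large multiple $b$ of $p$. We divide the ring into blocks $S$ whose sizes are multiples of $p$ in $[b,2b)$.

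### C. Upper bound

By Prékopa's theorem the logarithm is concave in $X^0$. Jensen's inequality lets us replace $X^0$ by $\bar X$.

For $j\in S$ put
$$\tilde u_j=u_S+(j-j_S)\rho,$$
where $u_S$ and $j_S$ are the mass-weighted averages of $u_j$ and $j$ over $S$. The difference $\tilde u-u$ has mass-weighted sum zero on each block and is $O_b(1)$. Its time derivative, and the total variation of $\mathcal L(\tilde u-u)_j$, are $O_b(\mu)$.

Substitute $X=\tilde u+\zeta$, apply the Cameron–Martin formula, and discard $-\frac\theta2\|\zeta-\bar X\|^2$. By (1) and an integration by parts in time, the exponent is at most
$$\lambda\langle f,u\rangle-\tfrac12\langle u,\mathcal Lu\rangle+\langle\lambda f-\mathcal L\tilde u,\zeta-\bar X\rangle+O_b(N). \tag{23}$$
Here $\lambda f-\mathcal L\tilde u=v^2k^2u\,ds-\mathcal L(\tilde u-u)$.

Introduce the pressure
$$P_j=2\xi-6\xi\gamma_j\in[\xi,3\xi].$$
Then $P_j-P_{j-1}=4\bar mv^2\sin^2(k/2)\,u_j=O(\mu)$. The sequence $m_jv^2k^2u_j-(P_j-P_{j-1})$ has sum zero. Its partial sums are $O(\mu)$, because $m_j-\bar m$ is periodic with mean zero and $k$ is small.

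On the event $\{g>\rho\}$ we have $\sum_j|\nabla\zeta_j|\le C_bN$ at all times. Summation by parts in $j$ therefore gives
$$\langle\lambda f-\mathcal L\tilde u,\zeta-\bar X\rangle=-\sum_j\int_IP_j(\nabla\zeta_j-1)\,ds+O_b(N).$$

The constraint reads $\nabla\zeta_j>\rho-\nabla\tilde u_j$, and its right side vanishes inside the blocks. On the bonds between blocks we use the constraint to bound $-P_j\nabla\zeta_j$, and then drop it. Note also that $\sum_jP_j\nabla(\tilde u-u)_j=O_b(\mu N)$. With $P_S=\min_{j\in S}P_j$, the last display is then at most
$$\sum_j\int_IP_j(1+\gamma_j)\,ds-\sum_S\int_IP_SR_S(\zeta)\,ds+O_b(N).$$

The integral over $\zeta$ now factorizes over the blocks. Put $\xi^*(P)=\min_{\ell>0}(\xi\ell^{-2}+P\ell)$. By (2) and (14),
$$H_S+P_SR_S\ge|S|\,\xi^*(P_S)-C.$$
Remove the centre of mass of the block. The first and last units of time turn the boundary data into $L^2$ functions of norm at most $C_b$; at a free end this uses $P_S\ge\xi$. So each block contributes at most
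$$C_b\exp\Big\{-\int_I\big(|S|\,\xi^*(P_S)-C\big)ds\Big\}.$$

Finally $P_S=P_j+O_b(\mu)$ for $j\in S$, and
$$P_j(1+\gamma_j)-\xi^*(P_j)=-\xi(1+\gamma_j)^{-2}+O(\gamma_j^4).$$
Inserting these estimates in (23),
$$\Phi\le\mathcal J+C(\lambda_0^4+b^{-1})N/\mu+O_b(N).$$
Let $\mu\to0$ and then $b\to\infty$.

### D. Lower bound

The boundary configurations are irregular, so we first move them to regular ones. Fix $\delta\in(0,1/8)$. With $z=X^0(t_1)$ and $\tilde z=X^0(t_1+1)$, put
$$z_j^\sharp=\delta\tilde z_j+(1-\delta)\max_{i\le j}\{z_i+(1-\delta)(j-i)\}.$$
This is a configuration on the ring, and
$$\nabla z^\sharp_j\ge\delta\,\nabla\tilde z_j+(1-\delta)^2,\qquad\mathbb E(z_j^\sharp-z_j)^2\le C_\delta. \tag{24}$$
For the second bound, $z_j-z_{j-n}$ is log-concave, has mean $n+O(1)$, and has variance at most $Cn$ by Lemma 6. It therefore has exponential tails on the scale $\sqrt n$. A sum over $n$, together with (9), gives the bound.

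If the right end is pinned, define $z^\flat$ in the same way from $X^0(t_2)$ and $X^0(t_2-1)$, and put $I'=[t_1+\delta,t_2-\delta]$. Otherwise put $z^\flat=z^\sharp$ and $I'=[t_1+\delta,T]$.

Fix a large $h$ and cut $I'$ into intervals with lengths in $[h,2h]$. Let $y$ be linear on each interval. At the cut points, including the ends of $I'$, let it equal $u$ plus the linear interpolation from $z^\sharp$ to $z^\flat$. For small $\mu$,
$$\nabla y_j-\rho\ge1+\gamma_j-3\delta\quad\text{on }I'.$$

We keep only paths with $|X_j-y_j|\le1/8$ at the cut points. Between these points the paths are independent bridges. There are four contributions.

*End intervals.* The function $\rho$ is linear on $[t_1,t_1+\delta]$ and vanishes at $t_1$. At time $t_1+\delta$ we have $g_j-\rho\ge\delta\nabla\tilde z_j$. By (12) the constraint holds on this interval with probability at least $q_1(\nabla z,\nabla\tilde z)$. By (16) and (24), this factor and the Gaussian factor have expected logarithm at least $-C_\delta N$. A pinned right end is treated in the same way.

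*Constraint on $I'$.* Consider a block $S$ and an interval of length $h'$. Let $\ell\in[\frac12,2]$ be the minimum of $1+\gamma_j-3\delta$ over this interval and the bonds touching $S$. With $i$ the rank of $j$ in $S$, require that the points
$$X_j-y_j+(i-\tfrac12)\ell$$
stay ordered in $(0,|S|\ell)$.

These events imply $g>\rho$ on all bonds, and $|X_j-y_j|\le4b$. The endpoints lie in a compact subset of the simplex of ordered points. The ground-state lower bound for its heat kernel shows that each event has probability at least
$$c_b\exp\{-h'E_S/(|S|\ell)^2\}.$$

*Gaussian factors on $I'$.* By (9) and (24), the interpolation from $z^\sharp$ to $z^\flat$ has expected kinetic energy $O_\delta(N)$. Piecewise linear interpolation does not increase the kinetic energy of $u$. After integration over the cut points, the expected logarithm of these factors is therefore at least
$$-\frac12\sum_jm_j\int_I\dot u_j^2\,ds-CN|I|\frac{\log h}h-o(N/\mu).$$

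*Weight.* At integer times, $|X_j-X_j^0-u_j|$ is bounded on the retained paths by a variable with second moment $O(1/\mu)$, again by (9) and (24). Hence the exponent of the weight equals $\lambda\langle f,u\rangle-\frac\theta2\|u\|^2$, up to an error of expectation $O(N\mu^{-1/2})$.

By (2), the four contributions give
$$\Phi\ge\mathcal J-N|I|\Big(C\delta+\epsilon_b+C_b\frac{\log h}h\Big)-o(N/\mu),$$
where $\epsilon_b\to0$ as $b\to\infty$. Let $\mu\to0$, then $h\to\infty$, then $b\to\infty$ and $\delta\to0$. This proves Lemma 8. ∎

## VI. TRANSITION FROM $\beta$ TO $\beta/2$

### A. Proof of Theorem 1

Fix $k$ and $t$, and write $e=e_{k,t}$. Let $\bar e_\theta$ be the array $e^{ikj}\Gamma_{k,\theta}(l,t)$. For $|k|<\pi/p$ define
$$\hat\phi(k,t)=\frac1{\bar m}\int_0^\infty\langle\bar e_\theta,d\tilde W_\theta\rangle.$$
The waves $e^{ikj}$ in this range are orthogonal for the weights $m_j$, and $\int_0^\infty\Gamma_{k,\theta}^2\,d\theta=\mathcal C_k$. So these variables have the covariance (4). We sample the remaining modes of $\phi$ independently. The coupling is invariant under the shift by $p$.

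For $k\ne0$, summation by parts and Lemma 6 give $\mathbb E|\hat U(k,t)|^2\le CN/k^2$. For all $k$ it is at most $CNT$. Thus the left side of (5) is bounded when $\kappa$ is bounded below, and we need only consider $\kappa\to0$.

For small $k$, the sequence $(\bar m-m_j)e^{-ikj}$ has sum zero and bounded partial sums. By Lemma 6, $\mathbb E|\bar m\hat U(k,t)-\langle e,U\rangle|^2\le CN$. In view of (18), it remains to prove
$$\int_0^\infty\mathbb E\|G_\theta e-\bar e_\theta\|^2d\theta=o(N/\kappa). \tag{25}$$
For $k=0$ the integrand vanishes, since the centre of mass is Gaussian and independent of the gaps. Let $k\ne0$. Fix a large $K$, and split the integral at $\theta_1=(\kappa/K)^2$ and $\theta_2=(K\kappa)^2$.

*The range $\theta\ge\theta_2$.* By (18) and (19), the integrals of $\mathbb E\|G_\theta e\|^2$ and $\|\bar e_\theta\|^2$ are each at most $N\bar m\,\Gamma_{0,\theta_2}(t,t)\le CN/(K\kappa)$.

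*The range $\theta_1\le\theta\le\theta_2$.* Apply Proposition 7 at the two endpoints and use (18). This gives
$$\int_{\theta_1}^{\theta_2}\mathbb E\|G_\theta e\|^2d\theta=\int_{\theta_1}^{\theta_2}\|\bar e_\theta\|^2d\theta+o(N/\kappa).$$
Proposition 7 and (19) also give $\operatorname{Re}\mathbb E\langle\bar e_\theta,G_\theta e\rangle=\|\bar e_\theta\|^2+o(N\kappa^{-3})$ throughout the range. Expanding the square shows that this range contributes $o(N/\kappa)$.

*The range $\theta\le\theta_1$.* We have $\|\bar e_\theta\|^2\le N\bar m\|\mathcal C_k\|\,\mathcal C_k(t,t)\le CN\kappa^{-3}$. If $|k|\le1/T$, the same bound holds for $\|G_\theta e\|^2$, because $G_\theta\le\mathcal C_0$. These terms contribute at most $CN/(K^2\kappa)$.

Suppose $|k|>1/T$. Let $f$ be the real or imaginary part of $e$, and put $u=G_\theta f$. The sequence $m_jf_j(t)$ has sum zero and partial sums $O(1/|k|)$. Apply Lemma 4(b) to the law given $\mathcal F_\theta$. It gives
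$$m_ju_j=\Sigma_{j-1}-\Sigma_j,\qquad|\Sigma_j(l)|\le C|k|^{-1}\Gamma_{0,\theta}(l,t),$$
with $\Sigma$ measurable with respect to $\mathcal F_\theta$. Summation by parts yields
$$\|u\|^2=\sum_{j,l}\Sigma_j(l)\,\nabla u_j(l)=\operatorname{Cov}\Big(\sum_{j,l}\Sigma_j(l)g_j(l),\,\langle f,U\rangle\,\Big|\,\mathcal F_\theta\Big).$$

Put $\mathcal V=N^{-1}\operatorname{Var}\langle f,U\rangle$. The Schwarz inequality, Lemma 6 and (19) give $\mathbb E\|u\|^2\le CN|k|^{-1}\theta^{-3/4}\mathcal V^{1/2}$ for $\theta\le1$. Hence, for $\theta_0\le1$,
$$\int_0^{\theta_0}\mathbb E\|G_\theta f\|^2d\theta\le CN|k|^{-1}\theta_0^{1/4}\mathcal V^{1/2}. \tag{26}$$

First take $\theta_0=k^2$. With (18) and (19) this gives $\mathcal V\le C/|k|+C(\mathcal V/|k|)^{1/2}$, so $\mathcal V\le C/|k|$. Then take $\theta_0=\theta_1$. The right side of (26) is at most $CN/(\sqrt K\kappa)$.

Letting $\kappa\to0$ and then $K\to\infty$ proves (25). ∎

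### B. Proof of Corollary 2

By shift invariance, the modes $k$ and $k'$ of $U-\phi$ are uncorrelated unless $k-k'\in\frac{2\pi}p\mathbb Z$. For any coefficients $\chi_j$, Theorem 1 therefore gives
$$\mathbb E\Big|\sum_j\chi_j\big(U_j(t)-\phi_j(t)\big)\Big|^2\le\frac pN\sum_k|\hat\chi(k)|^2\,\frac{\varepsilon(\kappa)}\kappa. \tag{27}$$
From (3) and (4), for $k\ne0$,
$$\frac{\mathcal C_k(t,t)}{\bar m}=\frac{(1-e^{-2\omega t})(1+e^{-2\omega(T-t)})}{\pi\beta|k|\,(1+e^{-2\omega T})}.$$

In (a) we have $|\hat\chi(k)|^2=2-2\cos nk$, so (27) is $o(\log n)$. In the variance of $\phi_{j+n}-\phi_j$, the modes $|k|\le1/n$ contribute $O(1)$. On the remaining modes the cosine contributes $O(1)$, by summation by parts. This variance is thus
$$\frac2{\pi^2\beta}\int_{1/n}^\pi\frac{1+e^{-2vk(T-t)}}k\,dk+O(1).$$
This proves (6) and the normal limit.

In (b) we have $|\hat\chi|=1$, and (27) is $o(\log T)$. The same computation with the cutoff $1/T$ proves (7) and the normal limit.

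In (c), part (a) and the ordering show that only labels $|j|\le Cn$ contribute, with probability tending to one. Expand $f_a$ at $j/n$. The second-order remainder has expectation $O(n^{-1}\log n)$. The deterministic terms equal $n\int f_a+o(1)$, by (1). What remains is
$$\frac1n\sum_jf_a'(j/n)\big(U_j(t_a)-U_0(t_a)\big).$$
Its coefficients satisfy $|\hat\chi(k)|\le C\min(n|k|,1/(n|k|))$ and $\hat\chi(q/n)\to iq\hat f_a(q)$. Hence (27) tends to zero, and the covariance computed from (4) converges to the stated integral. ∎

## VII. CONCLUDING REMARKS

By (1), the sequence of gaps at an integer time $t$ is tight as $N,t\to\infty$. By log-concavity its moments converge along with its law. Since (6) is uniform, every limit law satisfies
$$\operatorname{Var}(g_1+\dots+g_n)\sim\frac2{\pi^2\beta}\log n$$
if $T-t\to\infty$, and the same law with twice the coefficient if $T-t$ stays bounded.

For identical walkers the two coefficients are the GUE and GOE values $1/\pi^2$ and $2/\pi^2$. By Theorem 3, any nonconstant periodic sequence of diffusion constants makes both strictly smaller, and so changes the local statistics. Their ratio stays equal to two. In this sense the edge effect of [2] holds without a matrix model.

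We have not shown that the local limit is unique, and we do not claim that it is the local limit of a $\beta$-ensemble. The proof gives no rate for $\varepsilon(\kappa)$. It uses the shift invariance of the ring, so it does not cover walkers started from one point of the line, or aperiodic diffusion constants.

## APPENDIX: BOUNDS ON THE INVERSE TEMPERATURE

We prove Theorem 3. The main point is that $E_S$ is a convex function of $(\log D_j)_{j\in S}$. We deduce this from the method of Cordero-Erausquin, Fradelizi and Maurey [20]. For the relation between their Gaussian inequality and Dirichlet eigenvalues of general convex bodies, see [21].

It is shown in [20] that, for a standard Gaussian measure conditioned on a convex set,
$$\operatorname{Var}F\le\tfrac12\mathbb E|\operatorname{grad}F|^2\quad\text{whenever }\mathbb E\operatorname{grad}F=0.$$
Subtracting a linear function gives, for general $F$,
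$$\sqrt{\operatorname{Var}F}\le\sqrt{\tfrac12\mathbb E|\operatorname{grad}F|^2}+|\mathbb E\operatorname{grad}F|. \tag{A1}$$

Let $\Omega$ be the simplex of ordered configurations in $(0,1)$. Fix $\delta>0$ and a starting point in $\Omega$. Let $\Pi_n$ be the probability that the free walkers are in $\Omega$ at the times $\delta,2\delta,\dots,n\delta$. On this event the normalized increments $x_{jl}$ form a standard Gaussian vector conditioned on a convex set.

Replace $D_j$ by $D_je^{\lambda\sigma_j}$, and put $F=\sum_{j,l}\sigma_jx_{jl}^2$. Differentiating the Gaussian density gives
$$\frac{d^2}{d\lambda^2}\log\Pi_n=\tfrac14\operatorname{Var}F-\tfrac18\mathbb E|\operatorname{grad}F|^2.$$

The increments are bounded, so $\mathbb E|\operatorname{grad}F|^2=O(n)$. The one-step kernel is bounded above and below on $\Omega\times\Omega$. By the Perron–Frobenius theorem, $\mathbb Ex_{jl}$ is therefore exponentially small in $\min(l,n-l)$, and $|\mathbb E\operatorname{grad}F|=O(1)$. These bounds are locally uniform in $\lambda$.

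By (A1), the second derivative is at most $O(\sqrt n)$. Hence $-\lim_n(n\delta)^{-1}\log\Pi_n$ is convex in $\lambda$. As $\delta\to0$ through dyadic values, the kernel for one unit of time decreases to the Dirichlet heat kernel, and converges to it in Hilbert–Schmidt norm. The convex functions above thus converge to $E_S$, which proves the claim.

Now apply Jensen's inequality to the $p$ cyclic shifts of $(\log D_j)$, which all have the same $\xi$. Letting $|S|\to\infty$ gives
$$\xi\ge\frac{\pi^2}6(D_1\cdots D_p)^{1/p}.$$
As an infimum of linear functions, $E_S$ is also concave in $(D_j)$. The same argument then gives $\xi\le\pi^2\bar D/6$. Since $(\beta/2)^2=6\bar m\xi/\pi^2$, we obtain (8). The case of equality follows from the inequality between arithmetic and geometric means.

For the alternating constants $1$ and $d$, the number $\xi$ is concave and hence continuous in $d>0$. We have $\beta=2$ at $d=1$, and $(\beta/2)^2\ge(1+d)/(2\sqrt d)\to\infty$ as $d\to\infty$. So every $\beta\ge2$ is attained. ∎
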